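# EXISTENCE OF ROUGH SUBGRADIENTS AND LIPSCHITZ CONTINUITY OF γ-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every continuous γ-convex function on an $n$-dimensional normed space has a nonempty $k\gamma$-subdifferential at every point, for all integers $k\ge Cn^4$, where $C$ is an absolute constant. The factor $k$ cannot be omitted. On every normed space of dimension at least two there is a continuous γ-convex function whose γ-subdifferential is empty at a point, which answers a question of N. N. Hai. Any factor that works for all continuous γ-convex functions is at least $\sqrt{(\log n)/2}$, and in infinite dimension there is no such factor. We also prove that, for $2\le n<\infty$, a γ-convex function on the whole space is locally Lipschitzian as soon as it is measurable or bounded near one point.

*Key words and phrases.* Rough convexity, γ-convexity, γ-subdifferential, Jensen inequality, Lipschitz continuity.

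## 1. Introduction

A convex function on a finite dimensional space is locally Lipschitzian and has a subgradient at each point. For the purposes of global optimization, Phu [10, 11] introduced γ-convex functions, which satisfy a convexity inequality only for steps of one length γ, together with their γ-subdifferentials. This class is much larger. On the real line it contains every function of period γ, however irregular. It is natural to ask how much of the two facts above survives.

Hai [5] showed that γ-subdifferentials of γ-convex functions are nonempty on the line, but can be empty in higher dimensions. His counterexamples are discontinuous additive functions. His positive results in higher dimensions concern the smaller class of *symmetrically* γ-convex functions, whose Lipschitz continuity had been studied by Hai and Phu [6]. He asked in [5, Section 4] whether a continuous γ-convex function on the whole space can have an empty γ-subdifferential. For general γ-convex functions in dimension at least two, Phu and Hai [12] proved results on boundedness and continuity, among them that local boundedness spreads from one point to all points.

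In this paper we treat both questions without any symmetry assumption. For a normed space $X\neq\{0\}$, let $k(X)$ be the least positive integer $k$ such that
$$\partial_{k\gamma}f(x)\ne\emptyset\quad\text{for every continuous γ-convex } f:X\to\mathbb R\text{ and every }x\in X,$$
with $k(X)=\infty$ if there is none. By scaling, $k(X)$ does not depend on γ. Our main result is that $k(X)$ is finite exactly when $n=\dim X$ is finite, and that then
$$\sqrt{\tfrac12\log n}\le k(X)\le Cn^4,$$
whatever the norm. Moreover, $k(X)=1$ only if $n=1$. Thus Hai's question has an affirmative answer, but in finite dimension the obstruction disappears once the roughness degree is enlarged by a factor independent of the function.

Section 2 recalls the definitions. In Section 3 we show that the irregular examples on the line have no counterpart in higher dimensions: for $2\le n<\infty$, every measurable γ-convex function on $X$ is locally Lipschitzian. Section 4 proves the upper bound for $k(X)$. Its main step is a Jensen inequality for triangles that holds uniformly over all norms, however thin the triangle is. Section 5 contains the counterexamples.

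## 2. Definitions and some properties

Let $X$ be a real normed space with unit sphere $S$, and let $\mathcal U_r(x)$ be the closed ball of radius $r$ about $x$. A function $f$ on a convex set $D\subset X$ is **γ-convex** if
$$f(x_0+\gamma s)+f(x_1-\gamma s)\le f(x_0)+f(x_1),\qquad s=\frac{x_1-x_0}{\|x_1-x_0\|},$$
whenever $x_0,x_1\in D$ and $\|x_1-x_0\|\ge\gamma$. Equivalently, $\tau\mapsto f(x+(\tau+\gamma)s)-f(x+\tau s)$ is nondecreasing for all $x$ and all $s\in S$.

The **γ-subdifferential** $\partial_\gamma f(x)$ consists of those $\xi\in X^*$ such that for each $s\in S$ there is $\lambda\in[0,\gamma]$ with $\gamma\langle\xi,s\rangle\le f(x+\lambda s)-f(x-(\gamma-\lambda)s)$.

A γ-convex function is $k\gamma$-convex for each positive integer $k$. Hence, by [5, Proposition 2.5], if $\mathcal U_{k\gamma}(x)\subset D$ then
$$\partial_{k\gamma}f(x)=\{\xi\in X^*:\ \langle\xi,v\rangle\le f(x+v)-f(x)\ \text{ whenever }\|v\|=k\gamma\}.\tag{2.1}$$

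**In all proofs we take $\gamma=1$.** The letters $C,c$ denote positive absolute constants that may change from line to line.

For $b\in S$, $\sigma\ge0$ and an integer $m\ge0$, γ-convexity gives
$$f(x+mb)-f(x)\le f(x+\sigma b+mb)-f(x+\sigma b).\tag{2.2}$$
In particular, $f$ is convex along every *progression* $x+\mathbb Zb$. A $C^1$ function is γ-convex if and only if
$$\langle f'(x),b\rangle\le\langle f'(x+b),b\rangle\quad\text{for all }x\text{ and all }b\in S.\tag{2.3}$$

We shall also use the following fact. If $\dim X\ge2$, every $z$ with $\|z\|\le2$ is a sum of two unit vectors. Indeed, on the connected set $S$ the function $b\mapsto\|z-b\|$ takes values at most $1$ and values at least $1$.

## 3. Lipschitz continuity of γ-convex functions

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. If $\dim X\ge2$, and $f$ is γ-convex and satisfies $|f|\le M$ on $\mathcal U_{C\gamma}(x)$, then $f$ is Lipschitzian on $\mathcal U_\gamma(x)$ with constant $CM/\gamma$.*

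Any two points lie in a plane through $x$, so it suffices to treat $\dim X=2$. We begin with smooth functions.

**Lemma 3.1.** *If $\dim X=2$ and $f$ is γ-convex and $C^1$ near $\mathcal U_{2\gamma}(x)$, then $\|f'(x)\|\le C\gamma^{-1}\sup_{\mathcal U_{2\gamma}(x)}|f|$.*

*Proof.* By John's theorem, choose a Euclidean structure in which the unit ball lies between the discs of radii $1$ and $\sqrt2$. Parametrize $S$ counterclockwise by Euclidean arclength as $b(\sigma)$, with right tangent $\dot b$. The length of $S$ lies in $[2\pi,9]$.

Dividing the tangent angles into 100 equal intervals divides $S$ into arcs. One of these has length at least $1/100$; let $d$ be one of its unit tangents. We have $\int_S|\det(\dot b,d)|\ge4$, and the arcs on which $|\det(\dot b,d)|\le1/4$ somewhere contribute less than $3$. So one of the other arcs also has length at least $1/100$. We obtain arcs $b_1(\sigma)$ and $b_2(\tau)$, each of length $1/100$, with
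$$|\det(\dot b_1(\sigma),\dot b_2(\tau))|\ge1/6.\tag{3.1}$$

Since $\det(b,\dot b)\ge1$, the integrals of $b$ over the two halves of either arc form a basis with determinant at least $c$. Expand a vector $z$ in this basis, using the opposite half-arc when a coefficient is negative. This gives, for $\nu=1,2$,
$$z=\int w_\nu(z,b)\,b\,d\sigma,$$
where the integral is over the $\nu$-th arc and its opposite. The weight $w_\nu\ge0$ is constant in $b$ on each of the four half-arcs, is $C$-Lipschitzian in $z$, and vanishes for $z=0$. Applying (2.3) twice, we get
$$\langle f'(x),z\rangle\le\iint w_1(z,b)\,w_2(b,b')\,\langle f'(x+b+b'),b'\rangle\,d\sigma\,d\tau .$$

On each product of half-arcs, put $G(\sigma,\tau)=f(x+b(\sigma)+b'(\tau))$ and write $b'=\alpha\dot b+\beta\dot b'$. Tangents turn monotonically, so by (3.1) the coefficients $\alpha,\beta$ are bounded by $C$ and have variation at most $C$ in each variable. The integrand is $w_1w_2(\alpha\,\partial_\sigma G+\beta\,\partial_\tau G)$. Integrating each term by parts in one variable bounds the integral by $C\|z\|\sup|G|$. □

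*Proof of Theorem 3.1.* Each operation below shrinks the ball on which we work by an absolute amount, and there are boundedly many operations. By mollification and Lemma 3.1, a *continuous* γ-convex function bounded by $M$ is $CM$-Lipschitzian.

To remove the continuity assumption we use Banach's theorem [1]: there is a nonnegative, finitely additive, translation invariant measure $\mu$ on all bounded subsets of $\mathbb R$ that gives each interval its length. For $b\in S$ and $0<\delta\le1$, put
$$A_{b,\delta}G(y)=\frac1\delta\int_{[0,\delta]}G(y+\tau b)\,d\mu(\tau),\qquad \Delta_zG(y)=G(y+z)-G(y).$$
The operator $A_{b,\delta}$ preserves γ-convexity, the bound $M$, and Lipschitz bounds along any direction. It turns a bounded function into one that is Lipschitzian along $b$.

*Claim.* Let $G$ be γ-convex with $|G|\le M$, and let $e\in S$. If $A_{b,\delta}G$ is $\Lambda$-Lipschitzian for all $\delta$ and all $b\ne\pm e$, then $G$ is $(8\Lambda+4M)$-Lipschitzian.

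For $b\neq\pm e$, the function $H=A_{b,\delta}\Delta_bG$ is $2\Lambda$-Lipschitzian. Since $\Delta_bG$ is nondecreasing along $b$, we have $H(y-\delta b)\le\Delta_bG(y)\le H(y)$. Letting $\delta\to0$ shows that $\Delta_bG$ is $2\Lambda$-Lipschitzian.

A vector of norm at most $2$ outside the closed nowhere dense set $(S+e)\cup(S-e)$ is a sum of two vectors of $S\setminus\{\pm e\}$. Hence every $z$ with $\|z\|\le1$ is a sum of four such vectors, and $\Delta_zG$ is $8\Lambda$-Lipschitzian. For $0<\|h\|\le1$ and $0\le i<N=\lfloor1/\|h\|\rfloor$, we therefore have
$$|\Delta_hG(y+ih)-\Delta_hG(y)|=|\Delta_h\Delta_{ih}G(y)|\le8\Lambda\|h\|.$$
Averaging over $i$ gives $|\Delta_hG(y)|\le8\Lambda\|h\|+2M/N$, which proves the claim.

Now let $G=A_{e,\delta}f$. For $b\ne\pm e$, the function $A_{b,\delta'}G$ is Lipschitzian along two independent directions. It is thus continuous, and so $CM$-Lipschitzian. By the claim, $A_{e,\delta}f$ is $CM$-Lipschitzian for all $e$ and $\delta$. Applying the claim to $f$ completes the proof. □

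**Corollary 3.1.** *Let $2\le\dim X<\infty$ and let $f:X\to\mathbb R$ be γ-convex. The following are equivalent:*

(i) *$f$ is Lebesgue measurable;*

(ii) *$f$ is bounded near some point;*

(iii) *$f$ is locally Lipschitzian.*

*Proof.* Clearly (iii) implies (i) and (ii). By Theorem 3.1, it suffices to deduce local boundedness from each of (i) and (ii).

For (ii) this is a result of [12]; here is a short argument. Let $|f|\le M$ on $\mathcal U_{2r}(x)$, let $s\in S$, and put $p_\pm=x+s\pm rs$. For $y$ near $x+s$, the unit vector $b$ from $y$ towards $p_+$ is close to $s$. So (2.2) gives
$$f(p_+)-f(y)\ge f(p_+-b)-f(y-b)\ge-2M.$$
Similarly $f(y)-f(p_-)\ge-2M$. Thus $f$ is bounded near $x+s$. Every vector is a finite sum of unit vectors, so $f$ is locally bounded.

Assume (i). Take finitely many planes spanning $X$, and in each of them two arcs satisfying (3.1). Choose independent uniformly distributed points $b_1,\dots,b_N$ on these arcs. By the area formula, each sum $\pm b_1\pm\dots\pm b_N$ has an absolutely continuous law on $X$.

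Given a ball $U$, we can therefore choose $M$ so that, for every $x\in U$, with positive probability $|f|\le M$ at all $2^N$ points $x\pm b_1\pm\dots\pm b_N$. Iterating $2f(y)\le f(y+b)+f(y-b)$ gives $f\le M$ on $U$. Hence $f$ is bounded above on every ball. Iterating $f(y)\ge2f(y+b)-f(y+2b)$ along $b_1,\dots,b_N$ then bounds $f$ below on $U$. □

**Remark.** No better smoothness can be expected. On a Euclidean space, $\|x\|^2+g(x)$ is γ-convex for every $g$ with Lipschitz constant γ.

Nor can the hypotheses be removed by subtracting an additive function, as they can for Wright-convex functions by Ng's theorem [9]. Let $d$ be a nonzero derivation of $\mathbb R$ (see [8]), acting coordinatewise on the Euclidean plane, and let $f(x)=\|dx\|^2$. Unit vectors satisfy $\langle s,ds\rangle=0$, so $\Delta_{\sigma s}\Delta_sf=2\sigma\|ds\|^2$, and $f$ is 1-convex. If $f$ were additive plus continuous, then $2f(x)=f(2x)-2f(x)$ would be continuous. This is impossible, because $f\ne0$ and $f$ vanishes on $\mathbb Q^2$.

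## 4. Nonemptiness of $k\gamma$-subdifferentials

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\dim X=n<\infty$, and let $f$ be continuous and γ-convex on a convex set $D\subset X$. If $k\ge Cn^4$ is an integer and $\mathcal U_{k\gamma}(x)\subset D$, then $\partial_{k\gamma}f(x)\ne\emptyset$.*

The proof reduces to triangles. On a thin triangle, $f$ may contain a periodic part far larger than its convex part, so Theorem 3.1 is not precise enough. We shall instead measure $f$ by its increments along unit vectors, in coordinates adapted to the triangle.

Let $E$ be a normed plane with a basis $u,e$ such that
$$\|u\|=1,\qquad \tfrac15\le\|u+ae\|\le5\quad(|a|\le2).\tag{4.1}$$
Note that $\|e\|\le3$, and that $\|e\|$ may be arbitrarily small. Write $(x_1,x_2)$ for $x_1u+x_2e$. Let $|x|=(x_1^2+x_2^2)^{1/2}$, and let $B(x,r)$ be the corresponding closed disc. In the next two lemmas, distances refer to $|\cdot|$.

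A line is *admissible* if its slope lies in $[-2,2]$. Put
$$\Gamma=\{(1,a)/\|(1,a)\|:\ |a|\le2\},$$
and call the elements of $\Gamma\cup(-\Gamma)$ *steps*. Every step satisfies $1/5\le|b|<12$.

Choose $t\in E^*$ with $\|t\|=t(u)=1$, and let $\kappa=\max_\Gamma(1-t)$. A vector $z$ is *$r$-short* if
$$|z|\le r\quad\text{and}\quad\operatorname{dist}(t(z),\mathbb Z)\le r\kappa.$$
A sum of $N$ steps is $12N$-short. The next lemma is a converse.

**Lemma 4.1.** (a) *If $b,b'\in\Gamma$ and $0\le\tau\le1$, then $\tau(b-b')\in\Gamma-\Gamma$.*

(b) *There is an absolute constant $C_0$ such that the following holds. If $z$ is $r$-short and $m\in[1,r]$ is an integer, then $0$ is joined to $z$ by a polygonal line lying within distance $C_0m$ of $[0,z]$. This line has at most $C_0r/m$ edges, each of the form $m'b$ with $b$ a step and $m'\in[0,3m]$ an integer.*

*Proof.* (a) Move the chord $[b,b']$ parallel to itself towards the convex subarc that it spans. Its length varies continuously until the chord becomes a point or a segment contained in the arc. Every smaller length occurs within that segment.

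(b) Let $K=\operatorname{conv}(\Gamma-\Gamma)$. By (a) and Carathéodory's theorem, each element of $K$ is a sum of six steps.

If $\kappa>0$, choose $b\in\Gamma$ with $1-t(b)=\kappa$. Let $b'$ be the endpoint of $\Gamma$ on the other side of $\mathbb Ru$. The second coordinates satisfy $|b_2|\le10$ and $|b'_2|\ge2/5$. So $[b,b']$ meets $\mathbb Ru$ at a point $y$ in which $b$ has weight at least $1/26$. Then $u-y=(1-t(y))u\in K$ and $1-t(y)\ge\kappa/26$. Thus $\kappa u\in26K$, which is trivially true also for $\kappa=0$.

If $b^+$ is the upper endpoint of $\Gamma$, it follows that $d=b^+-t(b^+)u$ belongs to $27K$. Also $t(d)=0$ and $d_2\ge2/5$.

Let $p$ be an integer nearest to $t(z)$. Then $|p|\le5r$ and
$$z':=z-pu=(t(z)-p)u+(z_2/d_2)d\in100rK.$$
Put $N=\lceil100r/m\rceil$. Since $z'/(Nm)\in K$, the vector $z'/N$ is a sum of six vectors $mb$, with each $b$ a step. Form a path in $N$ rounds. The $l$-th round consists of these six edges and the edge $(\lfloor lp/N\rfloor-\lfloor(l-1)p/N\rfloor)u$. It ends within distance $1$ of $lz/N$, so the path has the required properties. □

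**Lemma 4.2.** *There is an absolute integer $j_0$ with the following property. Assume (4.1) and let $j\ge j_0$. Suppose that $c_0,c_1,c_2,w$ are integer multiples of steps and lie within distance $10$ of*
$$(0,0),\quad(3j,0),\quad(3j/4,3j/4),\quad(j,j/2),$$
*respectively. Let $\alpha_i$ be the barycentric coordinates of $w$ in $T=\operatorname{conv}\{c_0,c_1,c_2\}$. Then every continuous 1-convex function $f$ on $T$ satisfies*
$$f(w)\le\sum_i\alpha_if(c_i).$$

*Proof.* For large $j$ we have $\alpha_i\ge1/10$ and $B(w,j/10)\subset T$. The sides of $T$ are admissible, and so are the lines joining a vertex to a point of $B(w,24)$. Put $T_\lambda=w+\lambda(T-w)$ and $R=48+C_0$. Define
$$L=\min_{\xi\in E^*}\ \max\{(f-\xi)(x+b)-(f-\xi)(x):\ b\text{ a step},\ x,\,x+b\in B(w,R)\}.$$
The maximum is a continuous, coercive and nonnegative function of $\xi$. Subtracting an affine function, we may assume that the minimum is attained at $\xi=0$ and that $f(w)=0$. Suppose, for a contradiction, that
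$$\sum_i\alpha_if(c_i)<0.\tag{4.2}$$
We shall prove that $0<L\le CL/j$.

*Step 1: the bound on increments extends to a disc of radius comparable to $j$.*

With $\{\cdot\}$ denoting the fractional part, define for $x\in E$
$$\pi(x)=w+\{t(x-w)\}u,\qquad P(x)=f(\pi(x)),$$
and let $g=f-P$ on $T$. For $x\in B(w,48)$, the vector $x-\pi(x)$ is $49$-short. For all $x\in E$ and all steps $b$, the vector $\pi(x+b)-\pi(x)$ is $1$-short. Lemma 4.1(b) with $m=1$ gives
$$|g|\le CL\ \text{ on }B(w,48),\qquad|P(x+b)-P(x)|\le CL\ \text{ on }E.\tag{4.3}$$
Each $c_i-w$ is a sum of at most $Cj$ steps, so $|P(c_i)|\le CLj$. Also, along any progression in $T$ generated by a step, $P$ varies by at most $CLj$. Thus $g$ satisfies the convexity inequality along such progressions with error at most $CLj$.

We claim that if $x_0\in B(w,24)$, $b$ is a step, $0\le\sigma\le\sigma'$ and $x_0+\sigma'b\in T$, then
$$g(x_0+\sigma b)\le g(x_0+\sigma'b)+CLj.\tag{4.4}$$
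Write $\sigma'-\sigma=m+\tau$, with $m$ an integer and $0\le\tau<1$. Put $x=x_0+\sigma b$ and $y=x_0+\{\sigma\}b$. By (2.2),
$$f(x+\tau b)-f(x)\ge f(y+\tau b)-f(y),$$
$$f(x+\tau b+mb)-f(x+\tau b)\ge m\big(f(x_0+b)-f(x_0)\big)\ge-mL.$$
The points $x$ and $x+(\tau+m)b$ differ from $y$ and $y+\tau b$, respectively, by at most $Cj$ steps. Moreover $y,y+\tau b\in B(w,48)$. Adding the two inequalities and using (4.3) proves (4.4).

Taking $x_0=w$ and $\sigma=0$ in (4.4) gives $f(c_i)\ge-CLj$. Together with (4.2), this implies
$$L>0,\qquad|f(c_i)|\le CLj.\tag{4.5}$$
Now (4.4) shows that $g\le CLj$ on each of the sets $A_i=\operatorname{conv}(\{c_i\}\cup B(w,24))$.

Every $x\in T_{1/2}$ lies on a segment $[p_i,p_l]$ parallel to a side of $T$, where $p_i=w+\lambda(c_i-w)$ and $\lambda\le1/2$. We have $B(p_i,12)\subset A_i$. So the progression through $x$ in this direction has a term in $A_i$ and a term in $A_l$, with $x$ between them. Consequently $g\le CLj$ on $T_{1/2}$.

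For a lower bound, let $|x-w|\le j/200$ and $m=\lceil j/100\rceil$. The point $x+mu$ lies on an admissible line through $w$, so $g(x+mu)\ge-CLj$ by (4.4). Since $x+2mu\in T_{1/2}$,
$$g(x)\ge2g(x+mu)-g(x+2mu)-CLj\ge-CLj.$$
Thus $|g|\le CLj$ on $B(w,j/200)$.

For $x\in B(w,j/400)$, a step $b$ and $m=\lfloor j/5000\rfloor$, it follows that
$$f(x+b)-f(x)\le\frac{f(x+mb)-f(x)}m\le CL.$$
With $\rho=1/1600$, we have proved that
$$|f(x+b)-f(x)|\le CL\quad\text{for all steps $b$ with }x,\,x+b\in B(w,4\rho j).\tag{4.6}$$

*Step 2: averaging separates the periodic part.*

For $b\in\Gamma$ and $x\in B(w,3\rho j)$, put
$$F_b(x)=\int_0^1f(x+\tau b)\,d\tau,\qquad F=F_u,\qquad h=f-F.$$
The derivative of $F_b$ along $b$ is $f(x+b)-f(x)$. So $F_b$ is convex and $CL$-Lipschitzian on lines parallel to $b$. By Lemma 4.1(a) and (4.6), we have $|F_b-F|\le CL$. It follows that:

(F1) on admissible segments, $F$ satisfies the convexity inequality with error at most $CL$;

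(F2) $|F(x)-F(x')|\le CL$ if $x,x'\in B(w,2\rho j)$ and $|x-x'|\le R$.

For (F2), join $x$ to $x'$ by two admissible segments of bounded length.

Let $b\in\Gamma$, let $m\ge0$ be an integer, and let $x,x+mb\in B(w,3\rho j)$. For $0\le\tau\le1$, (2.2) and (4.6) give
$$0\le[f(x+\tau b+mb)-f(x+\tau b)]-[f(x+mb)-f(x)]\le CL,$$
because the middle expression is nondecreasing in $\tau$ and at most $CL$ at $\tau=1$. Integrating in $\tau$ and replacing $F_b$ by $F$, we obtain
$$|h(x+mb)-h(x)|\le CL.\tag{4.7}$$
This bound does not depend on $m$. By exchanging the endpoints, it holds for all steps $b$.

Suppose that $x\in B(w,2\rho j)$ lies on a progression through a vertex $c_i$, generated by a step. Then $x-w$ is a sum of at most $Cj$ steps, so it is $Cj$-short. Apply Lemma 4.1(b) with $m=\lfloor\rho j/C_0\rfloor$. It joins $w$ to $x$ inside $B(w,3\rho j)$ by at most $C$ edges, and (4.7) applies to each edge. Hence
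$$|h(x)-h(w)|\le CL\quad\text{for all such }x.\tag{4.8}$$

*Step 3: improvement of $L$.*

Put $\varepsilon=\rho/3$ and $c_i'=w+\varepsilon(c_i-w)$, so that $T_\varepsilon\subset B(w,\rho j)$. On the line through $w$ and $c_i$, take the progression containing $c_i$. Choose terms $x$ and $x'$ within distance $12$ of $w$ and $c_i'$, respectively. Since $F(w)+h(w)=0$, (F2) and (4.8) give
$$|f(x)|\le CL,\qquad|f(x')-F(c_i')+F(w)|\le CL.$$
We have $x'=(1-\varepsilon')x+\varepsilon'c_i$ with $|\varepsilon'-\varepsilon|\le C/j$. Convexity along the progression and (4.5) now yield
$$F(c_i')-F(w)\le\varepsilon f(c_i)+CL.$$

Let $\xi$ be the linear functional determined by
$$\xi(c_i-w)=f(c_i)-\sum_l\alpha_lf(c_l),\qquad i=0,1,2.$$
By (4.5), $|\xi(z)|\le CL|z|$ for all $z$. By (4.2), $\xi(c_i-w)\ge f(c_i)$. Thus the inequality
$$F(y)-F(w)\le\xi(y-w)+CL\tag{4.9}$$
holds at the vertices of $T_\varepsilon$. By (F1), with a larger $C$, it holds on the sides of $T_\varepsilon$. Using segments parallel to one side, it then holds throughout $T_\varepsilon$.

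Let $x\in B(w,R)$, let $b$ be a step, and put $m=\lfloor\varepsilon j/200\rfloor$. For large $j$, we have $x+mb\in T_\varepsilon$. By (2.2), (4.7), (F2) and (4.9),
$$m\big(f(x+b)-f(x)\big)\le f(x+mb)-f(x)\le F(x+mb)-F(w)+CL\le m\,\xi(b)+CL.$$
So every increment of $f-\xi$ in the definition of $L$ is at most $CL/j$. By minimality, $L\le CL/j$. For large $j$ this contradicts $L>0$. □

From now on, $f$ is as in Theorem 4.1, with $x=0$. For integers $1\le i\le k$, put
$$q_i(z)=\frac{\|z\|}{i}\Big(f\Big(\frac{iz}{\|z\|}\Big)-f(0)\Big),\qquad q_i(0)=0.$$
These functions are positively homogeneous. Convexity along progressions gives
$$q_1\le q_2\le\cdots,\qquad q_i(z)+q_i(-z)\ge0.\tag{4.10}$$

**Lemma 4.3.** *Let $u,v\in S$ with $\|u+v\|\ge2/3$. If $i\ge j_0$ and $15i\le k$, then*
$$q_i(\alpha u+\beta v)\le\alpha\,q_{15i}(u)+\beta\,q_{15i}(v)\qquad(\alpha,\beta\ge0).$$

*Proof.* The case $u=v$ follows from (4.10). Otherwise $u$ and $v$ are linearly independent. Subtracting an affine function, we may assume that $f(0)=f(15iu)=f(15iv)=0$.

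Put $z_\theta=(1-\theta)u+\theta v$. For $\theta\le2/5$, we have $\|z_\theta\|\ge1-\theta-|\theta|\ge1/5$. For $2/5\le\theta\le1/2$,
$$\|z_\theta\|\ge(1-\theta)\|u+v\|-(1-2\theta)\ge1/5.$$
By symmetry, $\|z_\theta\|\ge1/5$ for all real $\theta$.

Let $j=5i$. For $0\le\theta\le1$, define
$$r(\theta)=\lceil j\|z_\theta\|\rceil\in[i,j],\qquad Q(\theta)=q_{r(\theta)}(z_\theta).$$
Then $Q$ is bounded, and $Q(0),Q(1)\le0$.

Fix $0<\theta\le1/2$. The basis $u$, $e=2\theta(v-u)$ satisfies (4.1), because $u+ae=z_{2\theta a}$. Put $r'=\lceil\frac34j\|z_{2\theta}\|\rceil\le r(2\theta)$. Lemma 4.2 applies to
$$c_0=0,\qquad c_1=3ju,\qquad c_2=j''z_{2\theta},\qquad w=j'z_\theta,$$
where $j'=r(\theta)/\|z_\theta\|$ and $j''=r'/\|z_{2\theta}\|$. Comparing second coordinates gives $\alpha_2=j'/(2j'')$. Hence
$$Q(\theta)=\frac{f(w)}{j'}\le\frac{f(c_2)}{2j''}=\tfrac12q_{r'}(z_{2\theta})\le\tfrac12Q(2\theta).$$
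Exchanging $u$ and $v$ gives $Q(\theta)\le\frac12Q(2\theta-1)$ for $1/2\le\theta<1$. Therefore $\sup Q\le\max\{0,\frac12\sup Q\}$, and so $Q\le0$. Since $q_i(z_\theta)\le Q(\theta)$, the lemma follows by homogeneity. □

*Proof of Theorem 4.1.* We show by induction on $p$ that, as long as $15^pj_0\le k$,
$$z_1+\dots+z_m=0,\quad m\le2^p+1\quad\Longrightarrow\quad\sum_l q_{15^pj_0}(z_l)\ge0.\tag{4.11}$$
Zero vectors may be discarded. For $m\le2$, and in particular for $p=0$, the assertion follows from (4.10).

Among any three unit vectors $u,v,v'$, some two have a sum of norm at least $2/3$, since
$$2u=(u+v)+(u+v')-(v+v').$$
We can therefore pair off the $z_l$, until at most two remain, so that the directions in each pair satisfy the hypothesis of Lemma 4.3. Replace each pair by its sum. This leaves at most $\lfloor m/2\rfloor+1\le2^{p-1}+1$ vectors with sum zero. The induction hypothesis, Lemma 4.3 and (4.10) give (4.11).

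Take $p=\lceil\log_2n\rceil$. Then $15^pj_0\le15j_0n^4\le k$, provided that $C\ge15j_0$. By (4.10) and (4.11), $\sum q_k(z_l)\ge0$ for any $n+1$ vectors with sum zero. Farkas' lemma now shows that any $n+1$ of the half-spaces
$$\{\xi\in X^*:\ \langle\xi,s\rangle\le q_k(s)\},\qquad s\in S,$$
have a common point. The half-spaces belonging to a basis and its negative have a bounded intersection. So, by Helly's theorem, all of them have a common point. By (2.1), this point lies in $\partial_kf(0)$. □

**Corollary 4.1.** *Let $2\le n=\dim X<\infty$, and let $f:X\to\mathbb R$ be γ-convex and either measurable or bounded near some point. Let $k\ge Cn^4$ be an integer. Then $\partial_{k\gamma}f(x)\neq\emptyset$ for all $x$. Moreover, every closed ball of radius $k\gamma$ contains a point at which $f$ has a subgradient in the sense of convex analysis.*

*Proof.* The first assertion follows from Corollary 3.1 and Theorem 4.1. For the second we argue as in [11]. Take $\xi\in\partial_kf(x)$ and put $g=f-\xi$. If $y=x+rs$ with $s\in S$ and $r>k$, then
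$$g(y)-g(y-ks)\ge g(x+ks)-g(x)\ge0.$$
By iteration, a minimizer of $g$ on $\mathcal U_k(x)$ is a global minimizer. At that point, $\xi$ is a subgradient of $f$. □

## 5. γ-convex functions with empty subdifferentials

**Theorem 5.1.** *Let $k$ be a positive integer. In each of the following cases there is a γ-convex function $f:X\to\mathbb R$, Lipschitzian on bounded sets, with $\partial_{k\gamma}f(0)=\emptyset$:*

(a) *$k=1$ and $\dim X\ge2$;*

(b) *$\dim X>e^{2k^2}$;*

(c) *$X$ is a Euclidean space with $\dim X\ge e^{10k}$.*

We construct the examples on polytopes and then extend them. Below, $\partial g$ denotes the Clarke generalized gradient [4].

**Lemma 5.1.** *Let $P$ be a compact convex subset of a finite dimensional subspace $Y\subset X$. Let $g:Y\to\mathbb R$ be locally Lipschitzian, and suppose that*
$$\langle\eta-\xi,y-x\rangle>0\quad\text{if }x,y\in P,\ \|x-y\|=1,\ \xi\in\partial g(x),\ \eta\in\partial g(y).\tag{5.1}$$
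*Then $g$ is a uniform limit on $P$ of 1-convex functions on $X$ that are Lipschitzian on bounded sets.*

*Proof.* By compactness and the upper semicontinuity of $\partial g$, condition (5.1) survives a sufficiently fine mollification. Cutting off away from $P$, we may assume that $g$ is smooth with compact support. Then $g''(y)(z,z)\ge-K|z|^2$ for some $K>0$, where $|\cdot|$ is a Euclidean norm on $Y$.

Let $\pi:X\to Y$ be a continuous linear projection, and put $G=g\circ\pi$ and $d=\operatorname{dist}(\cdot,P)$. By compactness there is $\delta\in(0,1/2)$ such that
$$\langle G'(y)-G'(x),y-x\rangle>0\quad\text{if }\|x-y\|=1\text{ and }d(x),d(y)\le2\delta.$$
Choose $a>0$ with $a|y|^2\le\delta$ on $P$, and set
$$\Phi=\max\{d+a|\pi(\cdot)|^2-\delta,\,0\},\qquad f=G+\frac K{a\delta}\Phi .$$
The function $\Phi$ is convex and vanishes on $P$, so $f=g$ on $P$.

It remains to check that, for $s\in S$, the right derivative of $f$ along $s$ is no smaller at $x+s$ than at $x$. This is clear if $d\le2\delta$ at both points. Otherwise $d>\delta$ on a subsegment of $[x,x+s]$ of length $\delta$. There $\Phi-a|\pi(\cdot)|^2$ is convex, so the derivative of $\Phi$ increases by at least $2a\delta|\pi s|^2$. Over the whole segment, the derivative of $G$ decreases by at most $K|\pi s|^2$. □

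*Proof of Theorem 5.1.* It suffices to find $P$ and $g$ satisfying (5.1), and finitely many points $v_i\in P$ with
$$\|v_i\|=k,\qquad0\in\operatorname{conv}\{v_i\},\qquad g(v_i)<g(0).$$
Indeed, Lemma 5.1 then gives $f$ with $f(v_i)<f(0)$. By (2.1), any $\xi\in\partial_kf(0)$ would be negative at every $v_i$, which is impossible.

(a) Choose unit vectors with $v_1+v_2+v_3=0$. They span a plane $Y$. Let $P$ be their convex hull, and let $\lambda_i$ be the barycentric coordinates on $Y$. Put
$$g_0=\sum_i\lambda_i^2-\max_i\lambda_i.$$
This function vanishes at $0$ and at the three vertices.

For $x,y\in P$ with $\|x-y\|=1$, let $\Delta_i=\lambda_i(y)-\lambda_i(x)$ and $\omega=\max\Delta_i-\min\Delta_i$. If $\Delta_*$ is the median of the $\Delta_i$, then $y-x=\sum(\Delta_i-\Delta_*)v_i$, and so $\omega\ge1$. For $g_0$, the expression in (5.1) is at least
$$2\sum_i\Delta_i^2-\omega\ge\omega^2-\omega\ge0.$$
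It can vanish only if $(\Delta_i)$ is a permutation of $(\frac12,-\frac12,0)$. In that case both $x$ and $y$ have a coordinate at least $1/2$. The expression therefore has a positive lower bound on the pairs having an endpoint in $\{\max\lambda_i\le2/5\}$.

Take a smooth function $p$ supported in $\{\max\lambda_i<2/5\}$, with $p(0)=1$. For small $\varepsilon>0$, the function
$$g=g_0+\varepsilon p+\varepsilon^2\sum_i\lambda_i^2$$
satisfies (5.1), and $g(0)>\varepsilon>\varepsilon^2=g(v_i)$.

For (b) and (c) we use the function $-\log\max_i\lambda_i$. It is the continuous form of the Cholewa–Kominek example from the theory of approximately convex functions; see [2, 3]. If $\xi$ is one of its generalized gradients at $x$, and all $\lambda_i(y)\ge0$, then
$$\langle-\xi,y-x\rangle\ge-1.\tag{5.2}$$
Indeed, the left side is a convex combination of numbers $\lambda_i(y)/\lambda_i(x)-1$ with $\lambda_i(x)>0$.

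(b) Let $Y$ be a subspace of finite dimension $n>e^{2k^2}$. Choose $u\in Y\cap S$ and $t\in Y^*$ with $\|t\|=t(u)=1$. Choose affinely independent points $y_1,\dots,y_n\in\ker t$, with sum zero and norms at most $1/10$. Write the points of $Y$ as $tu+\sum\lambda_iy_i$ with $\sum\lambda_i=1$, and put
$$P=\{|t|\le k,\ \lambda_i\ge0\},\qquad g=2t^2-\log\max_i\lambda_i.$$
Points of $P$ at distance $1$ satisfy $|t(y)-t(x)|\ge4/5$. By (5.2), the expression in (5.1) is at least $4(4/5)^2-2>0$.

Since $\|y_i\pm ku\|\ge k>\|y_i\|$, each $y_i$ lies between two points of $y_i+[-k,k]u$ of norm $k$. These $2n$ points have $0$ in their convex hull. At each of them, $g\le2k^2<\log n=g(0)$.

(c) Let $P$ be a regular simplex centred at $0$, with $N>e^{10k}$ vertices $v_i$ of norm $k$ and barycentric coordinates $\lambda_i$. On $P$ we have $\|x\|^2\le2k^2\max\lambda_i$. Put $\delta=1/(32k^2)$ and
$$g(x)=\frac{\|x\|^2}{k}+5\max\{\|x\|-\tfrac12,0\}-\log\min\{\max_i\lambda_i,\delta\}.$$
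The set $W=\{x\in P:\max\lambda_i\le\delta\}$ lies in $\mathcal U_{1/4}(0)$.

If neither $x$ nor $y$ belongs to $W$, the last term is constant near both points, and (5.1) is clear. If $x\in W$, then $\|y\|\ge3/4$ and $y\notin W$. The second term then contributes at least $5/4$ to (5.1), and the last term contributes at least $-1$ by (5.2). So (5.1) holds.

Finally, $N\delta\ge e^{6k}$, whence $g(v_i)<6k-\log\delta\le\log N=g(0)$. □

Combining Theorems 4.1 and 5.1 with the one-dimensional case [5, Corollary 2.3], we obtain the result announced in the introduction.

**Corollary 5.1.** *Let $X\ne\{0\}$ be a normed space. Then $k(X)=1$ if and only if $\dim X=1$, and $k(X)<\infty$ if and only if $\dim X<\infty$. If $\dim X=n<\infty$, then*
$$\sqrt{\tfrac12\log n}\le k(X)\le Cn^4,$$
*and $k(X)>\frac1{10}\log n$ when $X$ is Euclidean.*

## 6. Concluding remarks

Theorem 5.1(a) settles the first question of [5] in every normed space of dimension at least two. Theorem 4.1 shows that, in finite dimension, continuity alone gives rough subgradients at a larger scale. The second question of [5], on characterizing γ-subdifferentials among set-valued maps, is not addressed here.

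We have not determined the order of growth of $k(X)$. The exponent $4$ comes from the loss of a fixed factor in each round of the pairing argument, and we do not expect it to be optimal. Two questions remain:

Is $k(X)\le C\log n$ for every normed space of dimension $n\ge2$? By Theorem 5.1(c), this would be best possible.

What is $k(X)$ for the Euclidean plane?
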